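# The Query Complexity of Policy Adaptation with Exact Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Side information linking a known source Markov decision process (MDP) to an unknown target is meant to reduce the amount of target data needed for control. One of its strongest forms is the exact ratio of target to source transition probabilities. We study a learner that may both sample target transitions and evaluate this ratio at entries of its choice. Suppose there are $S$ states and $A$ actions, the effective horizon is $H=1/(1-\gamma)\ge2$, and the total variation robustness radius is $R\le 1/2$. Suppose also that the ratios lie in a known interval $[b,B]\supseteq[1/2,2]$. For $A\ge2$, $S$ above an absolute constant and $\varepsilon$ below one, the worst-case number of queries needed for an $\varepsilon$-optimal stationary policy is, up to logarithmic factors,

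$$SA\cdot\min\Big\{S,\ \Big(\frac{B}{b}\cdot\frac{S^2H^2}{\varepsilon^2}\Big)^{1/3},\ \frac{H^2\min\{H,1/R\}}{\varepsilon^2}\Big\}.$$

The outer terms correspond to reading the whole target kernel and to learning from scratch. The middle term can be polynomially smaller than both, and comes from a level-crossing inequality for value functions. It disappears when the ratio is bounded only from above. For long horizons, small radii and enough states, it also disappears for any bounded-length side information computed separately from each row of the kernel.

## 1 Introduction

In policy adaptation, an agent knows a source MDP and must act in a target MDP with different transitions. Target samples are scarce, so it is natural to supplement them with knowledge of how the two kernels are related. Anonymous (n.d.) develops this idea through an Information-Based Estimator (IBE), which maximizes the target likelihood under distance, moment or density-ratio constraints. That paper proves consistency in the robust and non-robust settings and leaves finite-sample complexity open.

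Its best-performing variant, the local Density IBE, receives the entrywise bound $\mathsf P_{\rm t}/\mathsf P_{\rm s}+1$. Its importance-weighting baseline likewise receives the true weights. Since the source is known, the full table of ratios determines the target, and no samples are then needed. To measure how far this kind of side information can improve adaptation, one has to count the ratios that are used.

We therefore charge one query for a target sample and one for an exact ratio. There are two obvious strategies. The learner can read all $S$ ratios at each state-action pair. It can also ignore them and draw about $H^3/\varepsilon^2$ samples per pair in the non-robust case. We determine when a combination beats both, and by how much.

**Summary of Contributions:**

1. **We give an algorithm that combines ratios with samples.** If the ratios lie in $[b,B]$ with $b>0$, and $\varepsilon\le1$, then $\tilde O\big((BS^2H^2/(b\varepsilon^2))^{1/3}\big)$ queries per pair suffice, for every robustness radius $R<1$ (Theorem 2). For $R=0$, constant $B/b$ and $S\asymp H^3/\varepsilon^2$, this is $\tilde O(H^{8/3}/\varepsilon^2)$, whereas both obvious strategies cost $H^3/\varepsilon^2$.

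2. **We prove a matching lower bound for all adaptive learners.** Under the parameter restrictions in the abstract, it is tight up to logarithms in $S$, $A$, $H$, $R$, $\varepsilon$ and $B/b$ simultaneously (Theorem 3). Under the one-sided bound assumed by the Density IBE, with any $B\ge2$, no learner improves on the better obvious strategy by more than a logarithmic factor.

3. **We show that row-by-row side information cannot achieve the gain.** Suppose each pair supplies $n$ samples and $K$ arbitrary bits computed from its own target row. For long horizons, small $R$ and $\varepsilon$, and enough states, $n+K$ must reach the cost of the better obvious strategy up to logarithms, even when all ratios lie in $[1/2,3/2]$ (Theorem 5).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm and the main results, and Section 5 constructs the hard environments. Notation is collected in Appendix A and proofs in Appendix B.

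## 2 Related Work

**Transfer with side information.** Awad et al. (2026) study the same constrained estimators as Anonymous (n.d.) and give a finite-sample guarantee under a low-dimensional parametric assumption. Feng et al. (2019) bound the benefit of a source that is close in total variation. Lyu et al. (2025) treat predictions of unknown accuracy. Tirinzoni et al. (2018) reweight source samples by estimated density ratios. These works do not bound the number of exact ratios that a learner needs.

**Sample complexity of standard and robust MDPs.** With samples alone, the minimax rate per pair is $\tilde\Theta(H^3/\varepsilon^2)$ (Azar et al., 2013; Sidford et al., 2018; Agarwal et al., 2020). For total variation uncertainty it is $\tilde\Theta(H^2\min\{H,1/R\}/\varepsilon^2)$ (Shi et al., 2023). The hard instances of Azar et al. and Shi et al. have a bounded number of possible successors per row. A constant number of ratio queries per pair solves them, so our model needs different instances.

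**Access to exact probabilities.** Chen & Wang (2017) prove an $\Omega(S^2A)$ bound when only entries of the kernel can be read. They prove an $\Omega(SAH/\varepsilon)$ bound for data structures that also support sampling. Jin et al. (2024) give fast algorithms for the sampling and full-input settings separately. Combined sample and probability access has been studied for single distributions (Canonne & Rubinfeld, 2014; Onak & Sun, 2018). We know of no earlier tight bound for MDPs under combined access, with or without a source.

**Techniques.** Our algorithm uses recentering from variance-reduced value iteration (Sidford et al., 2018), the leave-one-state-out argument of Agarwal et al. (2020), and the span bound of Shi et al. (2023). Importance sampling guided by a current value estimate is classical (Kollman et al., 1999). Lemma 1 adapts the convex-function argument behind Tanaka's formula (Revuz & Yor, 1999). Theorem 3 embeds standard hard problems for approximate counting (Canetti et al., 1995) and best-arm identification (Mannor & Tsitsiklis, 2004) in a layered random walk. The information inequality used for Theorem 5 follows Ahlswede & Csiszár (1986) and Hadar et al. (2019).

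## 3 Preliminaries and Problem Formulation

**Robust MDP.** The state and action spaces have sizes $S$ and $A$. Rewards $r(s,a)\in[0,1]$ are known. Throughout, $\gamma\in[1/2,1)$ and $R\in[0,1)$, with $R=0$ the non-robust case. Put

$$H=\frac1{1-\gamma},\qquad H_R=\frac1{1-\gamma(1-R)}.$$

Then $1\le H_R\le H$, $RH_R\le1$ and $H_R\asymp\min\{H,1/R\}$.

We write $pV$ for the integral of $V$ against a measure $p$, $\|\cdot\|$ for the supremum norm, and $\operatorname{sp}V=\max V-\min V$. Define

$$\sigma_p(V)=\min\{p'V:\ p'\text{ a distribution},\ \tfrac12\|p'-p\|_1\le R\}.$$

A minimizer keeps the $1-R$ units of mass of $p$ with the lowest values and moves the rest to a minimum of $V$. Hence $\sigma_p$ is 1-Lipschitz, and

$$pV-R\operatorname{sp}V\le\sigma_p(V)\le(1-R)\,pV+R\min V,\tag{1}$$

$$\sigma_p(V)=\max_{\alpha}\{p\min(V,\alpha)-R(\alpha-\min V)\},\tag{2}$$

where $\alpha$ ranges over the values taken by $V$.

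For a kernel $\mathsf P$, call $\mathsf Q$ *admissible* if each of its rows is within total variation $R$ of the corresponding row of $\mathsf P$. The robust value $V^\pi$ of a stationary policy is the minimum of its ordinary value over admissible kernels. The optimal robust value $V^*$ is the unique solution of

$$V^*(s)=\max_a\{r(s,a)+\gamma\sigma_{\mathsf P^{s,a}}(V^*)\},$$

and greedy policies are optimal (Iyengar, 2005). By (1), $\operatorname{sp}V^*\le1+\gamma(1-R)\operatorname{sp}V^*$, so $\operatorname{sp}V^*\le H_R$. We write

$$\operatorname{gap}(s,a)=V^*(s)-r(s,a)-\gamma\sigma_{\mathsf P^{s,a}}(V^*)\ge0.$$

**Environment Shift.** The source kernel $\mathsf P_{\rm s}$ is known. The target kernel $\mathsf P=\mathsf P_{\rm t}$ is unknown, and all values refer to it. The learner is promised that, entrywise,

$$b\,\mathsf P_{\rm s}\le \mathsf P\le B\,\mathsf P_{\rm s},\qquad 0\le b\le1\le B<\infty.\tag{3}$$

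Let $\kappa=B/b$. The Density IBE constraint is the case $b=0$, for which $\kappa=\infty$.

**Problem Formulation.** A *sample query* at $(s,a)$ returns an independent draw from $\mathsf P^{s,a}$. A *ratio query* at $(s,a,s')$, with $\mathsf P_{\rm s}^{s,a}(s')>0$, returns $w^{s,a}(s')=\mathsf P^{s,a}(s')/\mathsf P_{\rm s}^{s,a}(s')$. The learner may randomize and choose its queries adaptively, and computation is free. It must output a stationary, possibly randomized policy that is *$\varepsilon$-optimal*, meaning $\|V^*-V^\pi\|\le\varepsilon$. Define

$$n^\star=\min\Big\{S,\ \Big(\frac{\kappa S^2H^2}{\varepsilon^2}\Big)^{1/3},\ \frac{H^2H_R}{\varepsilon^2}\Big\}.\tag{4}$$

We use one known sample complexity bound.

**Fact** (Agarwal et al., 2020, for $R=0$; Shi et al., 2023, for $R>0$). *For $\varepsilon\le1$, $O\big(H^2H_R\varepsilon^{-2}\log(SAH/(\varepsilon\delta))\big)$ samples per pair suffice to find an $\varepsilon$-optimal policy with probability $1-\delta$.*

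## 4 Main Approach: Adaptation with Ratio Queries

### 4.1 Motivation

We first describe the idea informally. Along a near-optimal trajectory, $V^*(s_t)$ has bounded drift and stays in an interval of length $H_R$. Its total movement over the horizon can nevertheless be of order $H\sqrt{H_R}$, as for a random walk. Sampling error scales with this movement, which explains the last term of (4).

The steps that cross any one fixed level contribute only about $H$. Suppose we sort the states by value and cut them into $L$ groups. Transitions within a group can be read exactly with $S/L$ queries per pair. Every other transition crosses one of $L-1$ levels, so these transitions contribute movement of about $LH$. With $n$ importance samples, their estimation error is about $LH\sqrt{\kappa/n}$. Setting $n=S/L$ and this error equal to $\varepsilon$ gives the middle term of (4).

### 4.2 Value-Stratified Estimation

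#### 4.2.1 A level-crossing inequality

Let $v$ be a function on the states with values in $[0,H]$. Sort the states by $v$, breaking ties arbitrarily, and cut the list into $L$ consecutive groups. Let $\mathcal G(s)$ be the group containing $s$, and put

$$F(s,a)=\sum_{s'\notin\mathcal G(s)}\mathsf P^{s,a}(s')\,|v(s')-v(s)|.$$

**Lemma 1.** *Let $u=\|v-V^*\|$ and $\Lambda=L\log(1+H)$. Suppose a deterministic policy $\pi$ satisfies $\operatorname{gap}(s,\pi(s))\le g$ for all $s$. Then, for every admissible $\mathsf Q$ and every initial state,*

$$\mathbb E_{\pi,\mathsf Q}\sum_{t\ge0}\gamma^tF(s_t,a_t)\le\Lambda H\,(9+8u+2g).$$

The bound is linear in the error $u$ of the function used for sorting. This lets the learner start from $v=0$ and improve the groups and the values together.

#### 4.2.2 The algorithm

**Algorithm 1** takes an integer $n\le S$. It starts from $v=0$ and repeats the following steps $J=\lceil\log_{10}(4H/\varepsilon)\rceil$ times, with fresh randomness each time.

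1. Sort the states by $v$ and form $L=\lceil S/n\rceil$ consecutive groups of size at most $n$. For each $(s,a)$, read $\mathsf P^{s,a}$ on $\mathcal G(s)$ by ratio queries.

2. For each $(s,a)$, let $Z=\sum_{s'\notin\mathcal G(s)}\mathsf P_{\rm s}^{s,a}(s')|v(s')-v(s)|$. Draw $Y_1,\dots,Y_n\notin\mathcal G(s)$ independently, with probabilities proportional to the summands, and query their ratios. With $f_\alpha=\min(v,\alpha)-\min(v(s),\alpha)$, set
$$\hat m_\alpha=\sum_{s'\in\mathcal G(s)}\mathsf P^{s,a}(s')f_\alpha(s')+\frac Zn\sum_{i=1}^n\frac{w^{s,a}(Y_i)f_\alpha(Y_i)}{|v(Y_i)-v(s)|},$$
$$\hat\sigma(s,a)=\max_\alpha\{\min(v(s),\alpha)+\hat m_\alpha-R(\alpha-\min v)\}.$$
Here $\alpha$ ranges over the values of $v$. If $Z=0$, omit the draws and the second sum.

3. For each $(s,a)$, draw $n$ target samples and let $\hat p^{s,a}$ be their empirical distribution.

4. Solve the following equation, whose right side is a $\gamma$-contraction:
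$$\hat V(s)=\max_a\big\{r(s,a)+\gamma\big[\hat\sigma(s,a)+\sigma_{\hat p^{s,a}}(\hat V)-\sigma_{\hat p^{s,a}}(v)\big]\big\}.\tag{5}$$
Let $\hat\pi$ choose maximizing actions, and replace $v$ by $\hat V$ clipped to $[0,H]$.

The output is the last $\hat\pi$.

**Theorem 2.** *Assume (3), and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. There is a learner that returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ and makes*

$$O\Big(n^\star\log^2\frac{SAH}{\varepsilon\delta}\Big)$$

*queries at each state-action pair.*

### 4.3 Limits of Transfer with Side Information

The next theorem shows that all three terms of (4) are necessary, even if the learner distributes its queries unevenly across pairs.

**Theorem 3.** *There are absolute constants $c,\varepsilon_0,S_0>0$ with the following property. Let $S\ge S_0$, $A\ge2$, $\varepsilon\le\varepsilon_0$, $R\le1/2$, $b\le1/2$ and $B\ge2$. There exist a source kernel and a reward such that any learner that is $\varepsilon$-optimal with probability at least $3/4$ on every target satisfying (3) needs a total budget of at least $c\,SA\,n^\star$ queries.*

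For $\kappa\le H_R$, the two theorems give three regimes.

| Number of states | Queries per pair, up to logarithms | Method |
|---|---|---|
| $S\le\kappa H^2/\varepsilon^2$ | $S$ | Read every ratio |
| Between the two thresholds | $(\kappa S^2H^2/\varepsilon^2)^{1/3}$ | Algorithm 1 |
| $S\ge H^2H_R^{3/2}/(\sqrt\kappa\,\varepsilon^2)$ | $H^2H_R/\varepsilon^2$ | Use samples only |

**Corollary 4.** *Let $n_0=\min\{S,H^2H_R/\varepsilon^2\}$. Then*

$$\min\{1,(\kappa/H_R)^{1/3}\}\,n_0\le n^\star\le n_0,$$

*with equality on the left at $S=H^2H_R/\varepsilon^2$. In particular, under the assumptions of Theorem 3 with $b=0$, the query complexity is $\tilde\Theta(SA\,n_0)$.*

This follows by writing the middle term of (4) as $(\kappa/H_R)^{1/3}S^{2/3}(H^2H_R/\varepsilon^2)^{1/3}$.

**Remark 1.** *The lower bound $b$ on the ratio matters because it prevents the source from directing queries to transitions that the target hardly uses. Robustness also limits the gain. Since $H_R\le1/R$, the factor saved in Corollary 4 is at most $R^{-1/3}$, however long the horizon is.*

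Algorithm 1 uses $v$, and hence data from other rows, to decide what to ask about a given row. The constraints of the IBE are instead specified one row at a time. We model all such information by *local $K$-bit summaries*. Each pair supplies $n$ target samples and a $K$-bit string. The string may be any function of that pair's target row, its samples, the known data (including the source and the reward), and shared randomness.

**Theorem 5.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $H_R\ge C$, $S\ge CH_R\log H_R$, $A\ge2$ and $\varepsilon\le\varepsilon_0$. There exist a source kernel and a reward such that any scheme using local $K$-bit summaries and $n$ samples per pair, and achieving $\varepsilon$-optimality with probability at least $3/4$ on every target with ratios in $[1/2,3/2]$, satisfies*

$$n+K\ge c\min\Big\{\frac{S}{\log H_R},\ \frac{H^2H_R}{\varepsilon^2}\Big\}.$$

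*The same bound holds if each string is replaced by $K$ exact ratio queries chosen without using target data from other rows.*

**Remark 2.** *Theorem 5 covers true importance weights attached to sampled transitions. It also covers distances and moments reported with $K$ bits in total. It is tight up to logarithms, since one can either use samples alone or round every entry of a row to $O(\log(SH/\varepsilon))$ bits.*

## 5 Hard Environments

This section defines the environments used for the two lower bounds. Constants are not optimized.

### 5.1 The ladder environment

Let $R\le1/2$, $b\le1/2$ and $B\ge2$. Take positive integers $L,m,d$, put $k=(32d)^2$, and assume

$$(L+2)km\le S,\qquad 3m\le\kappa,\qquad mL^2\le H_R.\tag{6}$$

Set

$$q=\frac{L^2}{100H_R}\le\frac1{100m},\qquad \Delta=\frac{H_R}{4(L+1)}\ge\frac18,\qquad b'=\max\{b,2q\}\le\frac12.$$

**States.** Layers $1,\dots,L+1$ each have $W=\lfloor S/(L+2)\rfloor$ states, and layer $0$ has the rest. Layers $1,\dots,L$ are *interior*. Let $\ell(s)$ be the layer of $s$. Let $\nu_\ell$ be uniform on layer $\ell$, and let $\nu$ be uniform on the interior. In each layer, $km$ states are *sites*, labeled by $(j,i)\in[k]\times[m]$.

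**Transitions.** Every source and target row equals $R\nu_{L+1}+\mathsf M^{s,a}$, where $\mathsf M^{s,a}$ has mass $1-R$. The two end layers are the same in both domains and for all actions:

$$\text{layer }L+1:\quad \mathsf M=\tfrac q{2L}\nu_L+\big(1-R-\tfrac q{2L}\big)\nu_{L+1},$$

$$\text{layer }0:\quad \mathsf M=\tfrac R4\nu+\tfrac R4\nu_{L+1}+\tfrac q{8L}\nu_1+\big(1-\tfrac{3R}2-\tfrac q{8L}\big)\nu_0.$$

For $s$ in an interior layer $\ell$, the measure $\mathsf M^{s,a}$ is the sum of the following parts.

| Part | Source | Target |
|---|---|---|
| Coefficient of $\nu_\ell$ | $1-R-q/(2b')$ | $1-R-q$ |
| Mass on each site of layers $\ell\pm1$ | $q/(4kmb')$ | $q/(4km)$ |
| Mass of each of $k$ hidden *tokens* | $0$ | $q/(2k)$ |

Token $j$ of the row sits at site $(j,I_j)$ of layer $\ell+X_j$, where $I_j\in[m]$ and $X_j\in\{\pm1\}$. Each interior state has one *good* action $a^*(s)$, whose row has $\sum_jX_j=0$. All other actions are *bad* and have $\sum_jX_j=-2d$.

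The promise (3) holds part by part. The ratio of the coefficients of $\nu_\ell$ lies in $[1,2]$, because $q\le q/(2b')\le1/4$. The site masses, including tokens, have ratio $b'\ge b$ or $(1+2m)b'\le\max\{3mb,6mq\}\le B$.

**Rewards.** Let $U(s)=H/2+\Delta\,\ell(s)$. Using the target measure $\mathsf M$, define the admissible kernel $\mathsf Q^{s,a}=R\nu_0+\mathsf M^{s,a}$. By (1), $\sigma_{\mathsf P^{s,a}}(U)=\mathsf Q^{s,a}U$. Give every action at $s$ the reward $U(s)-\gamma\mathsf Q^{s,a^*(s)}U$, taking any action as $a^*(s)$ in the end layers. On layer $0$, an interior layer $\ell$, and layer $L+1$, this reward is respectively

$$\tfrac12-\gamma\big(\tfrac{3RH_R}{32}+\tfrac{\Delta q}{8L}\big),\qquad \tfrac12+\tfrac{\ell}{4(L+1)},\qquad \tfrac34+\tfrac{\gamma\Delta q}{2L}.$$

These numbers lie in $[0,1]$, since $\Delta q/L\le1/400$, and they do not depend on the hidden variables. The Bellman equation gives $V^*=U$. Every bad action has gap

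$$G=\frac{\gamma q\Delta d}{k}\ge\frac{L}{51200\sqrt k}.\tag{7}$$

### 5.2 The corridor environment

Write $h=H_R$ and $t=\lceil\log_3(100h)\rceil$. There is a hub $x$ with reward $0$ and an absorbing goal $z$ with reward $1$. There are also $2M$ corridors, labeled $(i,\pm)$ for $i\in[M]$. Each has positions $1,\dots,t$, all with reward $1/2$. Position $0$ means $x$, and position $t+1$ means $z$. Any unused states copy the row and reward of $z$.

Both domains have kernels of the form $R\delta_z+(1-R)\mathsf P'$, where $\delta_z$ is the point mass at $z$. Under $\mathsf P'$, the agent moves one step forward or backward in a corridor, regardless of its action. The forward probability is $1/2$ in the source. In the target it is $3/4$ in an *open* corridor and $1/4$ in a *closed* one. A hidden vector $y\in\{0,\pm1\}^M$ opens corridor $(i,y_i)$ whenever $y_i\ne0$. All other corridors are closed.

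At the hub, each action leads under $\mathsf P'$ to position $1$ of a uniformly random corridor, with one exception. In the target, action $1$ chooses corridor $(i,\pm)$ with probability $(1\pm\xi_i/2)/(2M)$, for a hidden $\xi\in\{\pm1\}^M$. All ratios lie in $[1/2,3/2]$.

## 6 Conclusion and Future Work

In the worst case, combining exact density ratios with target samples saves a factor of at most $\max\{1,(H_R/\kappa)^{1/3}\}$ over the better of the two obvious strategies, up to logarithms. This saving is attained. It requires a lower bound on the ratio and queries guided by data from other rows.

Our bounds match for small $\varepsilon$, $R\le1/2$ and $[b,B]\supseteq[1/2,2]$. We have not determined the complexity for ratio intervals shrinking to $\{1\}$ or for accuracies much larger than one. Particular sources may also be much easier than the worst case.

## References

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

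R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Transactions on Information Theory*, 32(4), 1986.

Anonymous. Robust policy adaptation in Markov decision processes under environmental shift. Manuscript under review, n.d.

A. S. Awad, S. Ahmed, Y. Wang, and G. K. Atia. Robust transfer learning with side information. arXiv:2603.07921, 2026.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

R. Canetti, G. Even, and O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Information Processing Letters*, 53(1), 1995.

C. Canonne and R. Rubinfeld. Testing probability distributions underlying aggregated data. *ICALP*, 2014.

Y. Chen and M. Wang. Lower bound on the computational complexity of discounted Markov decision problems. arXiv:1705.07312, 2017.

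F. Feng, W. Yin, and L. F. Yang. How does an approximate model help in reinforcement learning? arXiv:1912.02986, 2019.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 2005.

Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.

C. Kollman, K. Baggerly, D. Cox, and R. Picard. Adaptive importance sampling on discrete Markov chains. *Annals of Applied Probability*, 9(2), 1999.

L. Lyu, J. Jiang, and W. C. Cheung. Efficiently solving discounted MDPs with predictions on transition matrices. arXiv:2502.15345, 2025.

S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

K. Onak and X. Sun. Probability-revealing samples. *AISTATS*, 2018.

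D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, and Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, 2023.

A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.

A. Tirinzoni, A. Sessa, M. Pirotta, and M. Restelli. Importance weighted transfer of samples in reinforcement learning. *ICML*, 2018.

## A Notations

| Notation | Description |
|---|---|
| $\mathsf P_{\rm s}$, $\mathsf P$, $w$ | Source kernel, target kernel, and the ratio $\mathsf P/\mathsf P_{\rm s}$ |
| $[b,B]$, $\kappa$ | Promised range of $w$, and $B/b$ |
| $H$, $H_R$ | Effective horizon and its robust counterpart |
| $\sigma_p$ | Worst-case expectation over the ball of radius $R$ around $p$ |
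| $V^\pi$, $V^*$ | Robust target values |
| $\mathcal G(s)$, $F(s,a)$ | Group of $s$, and expected value movement on transitions leaving it |
| $n^\star$ | Query rate per pair, defined in (4) |

## B Proofs

### B.1 Proof of Lemma 1

For $j<L$, let $c_j$ be the largest value of $v$ in group $j$. Define a convex function $\psi$ by

$$\psi'(x)=\sum_{j<L}\operatorname{sign}(x-c_j)\log(1+|x-c_j|),\qquad\text{so that}\qquad \psi''(x)=\sum_{j<L}\frac1{1+|x-c_j|}.$$

On $[0,H]$ we have $|\psi'|\le\Lambda$. Also $\Lambda\ge1$, because $H\ge2$.

Suppose $s'\notin\mathcal G(s)$. Some $c_j$ lies in the closed interval between $x=v(s)$ and $y=v(s')$, so $\psi''\ge1/(1+|y-x|)$ on that interval. Therefore

$$\psi(y)-\psi(x)-\psi'(x)(y-x)\ge\frac{(y-x)^2}{2(1+|y-x|)}\ge\frac{|y-x|-1}2.$$

For $s'\in\mathcal G(s)$ the left side is nonnegative. Put $\Psi=\psi\circ v-\min(\psi\circ v)$ and $a=\pi(s)$. Averaging over $s'\sim\mathsf P^{s,a}$ gives

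$$F(s,a)\le1+2[\mathsf P^{s,a}\Psi-\Psi(s)]+2\Lambda\,|\mathsf P^{s,a}v-v(s)|.\tag{8}$$

To bound the last term, write $\sigma=\sigma_{\mathsf P^{s,a}}(V^*)$. Then

$$\mathsf P^{s,a}V^*-V^*(s)=(\mathsf P^{s,a}V^*-\sigma)+(1-\gamma)\sigma-r(s,a)-\operatorname{gap}(s,a).$$

The first two terms on the right lie in $[0,1]$, by (1), $RH_R\le1$ and $0\le V^*\le H$. Thus $|\mathsf P^{s,a}v-v(s)|\le2+g+2u$.

Next, $0\le\Psi\le\Lambda\min\{H,H_R+2u\}$. Hence

$$\mathsf P^{s,a}\Psi\le\mathsf Q^{s,a}\Psi+R\Lambda(H_R+2u)\le\gamma\mathsf Q^{s,a}\Psi+\Lambda(2+2u).$$

Substituting into (8) yields

$$F(s,a)\le2[\gamma\mathsf Q^{s,a}\Psi-\Psi(s)]+\Lambda(9+8u+2g).$$

The expected discounted sum of the bracket telescopes to $-\Psi(s_0)\le0$. ∎

### B.2 Proof of Theorem 2

We first establish two concentration bounds.

**Lemma 6.** *Fix $v$ and $(s,a)$. If $n\ge\kappa\iota$, then with probability at least $1-2Se^{-\iota}$,*

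$$|\hat\sigma(s,a)-\sigma_{\mathsf P^{s,a}}(v)|\le3\sqrt{\kappa\iota/n}\;F(s,a).$$

*Proof.* Write $F=F(s,a)$. By (3), $bZ\le F\le BZ$. If $Z=0$, the estimate is exact. Otherwise fix $\alpha$ and let

$$X=\frac{Z\,w^{s,a}(Y_1)f_\alpha(Y_1)}{|v(Y_1)-v(s)|}.$$

Since $|f_\alpha|\le|v-v(s)|$, we have $\mathbb E\hat m_\alpha=\mathsf P^{s,a}f_\alpha$, $\mathbb E|X|\le F$ and $|X|\le BZ\le\kappa F$. In particular $\mathbb EX^2\le\kappa F^2$. Bernstein's inequality gives

$$|\hat m_\alpha-\mathsf P^{s,a}f_\alpha|\le F\Big(\sqrt{2\kappa\iota/n}+\frac{4\kappa\iota}{3n}\Big)\le3F\sqrt{\kappa\iota/n}$$

except with probability $2e^{-\iota}$. Take a union bound over the at most $S$ values of $\alpha$ and use (2). ∎

**Lemma 7.** *Fix $V$ and $v$, and let $\hat p$ be the empirical distribution of $n$ draws from $p$. With probability at least $1-4S^3e^{-\iota}$,*

$$\big|[\sigma_{\hat p}(V)-\sigma_{\hat p}(v)]-[\sigma_p(V)-\sigma_p(v)]\big|\le3\sqrt{\iota/n}\,\|V-v\|.$$

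*Proof.* Let $D=V-v$. Split $[0,1]$ into at most $S^2$ intervals such that, for $\lambda$ in each interval, a single ordering $s_1,\dots,s_S$ sorts $v+\lambda D$ in nondecreasing order. These orderings are deterministic.

For a given ordering, a *cutoff* is a function that equals $1$ on an initial segment, lies in $[0,1]$ at the next state, and equals $0$ afterwards. Any two cutoffs are pointwise comparable, and each is a convex combination of indicators of initial segments. Let $\tau=\sqrt{2\iota/n}$. By Hoeffding's inequality, with the stated probability every cutoff $\chi$ of every one of the orderings satisfies

$$|(\hat p-p)\chi|\le\tau,\qquad|(\hat p-p)(\chi D)|\le\tau\|D\|.$$

On a given interval, choose cutoffs with $p\chi=\hat p\hat\chi=1-R$. By the description of the minimizer in Section 3, $\sigma_p(v+\lambda D)$ is affine in $\lambda$ there, with slope $p(\chi D)+RD(s_1)$. The same holds for $\hat p$ and $\hat\chi$. The two slopes differ by at most

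$$\tau\|D\|+\|D\|\,p|\hat\chi-\chi|=\tau\|D\|+\|D\|\,|p\hat\chi-\hat p\hat\chi|\le2\tau\|D\|.$$

Integrating over $\lambda$ proves the claim. ∎

*Proof of Theorem 2.* If the first or third term attains the minimum in (4), read all ratios or apply the Fact. Otherwise $b>0$. For a sufficiently large constant $C_0$, set

$$\iota=C_0\log\frac{SAH}{\varepsilon\delta},\qquad n=\big\lceil72\,\iota\,(\kappa S^2H^2/\varepsilon^2)^{1/3}\big\rceil.$$

If $n>S$, read all ratios. If $n\le S$, run Algorithm 1, which makes at most $3nJ$ queries per pair.

Put $\theta=3\sqrt{\kappa\iota/n}$ and $\beta=\varepsilon/100$. Since $L\le2S/n$ and $\log(1+H)\le\iota$,

$$\theta\Lambda H\le\beta.\tag{9}$$

In particular $n\ge\kappa\iota$.

**Decoupling.** Consider one round and condition on $v$. Condition also on the outcome of Step 2, and suppose that the bound of Lemma 6 holds at every pair. Since $F\le H$, we have $|r+\gamma\hat\sigma-\gamma\sigma_{\hat p}(v)|\le H+2$. Hence $\|\hat V\|\le2H^2$.

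For a state $s$ and a number $\zeta$, let $V^{s,\zeta}$ solve (5) with the equation at $s$ replaced by $V(s)=\zeta$. This function is independent of the Step 3 samples at $s$. By contraction, $\|V^{s,\zeta}-V^{s,\zeta'}\|\le|\zeta-\zeta'|$, and $V^{s,\hat V(s)}=\hat V$.

Apply Lemma 7 to $V^{s,\zeta}$ for every $(s,a)$ and every $\zeta$ in a grid of spacing $\beta/H$ on $[-2H^2,2H^2]$. The choice of $C_0$ makes the total failure probability, over both lemmas and all rounds, at most $\delta$. Rounding $\hat V(s)$ to the grid then gives, at every pair,

$$\big|[\sigma_{\hat p^{s,a}}(\hat V)-\sigma_{\hat p^{s,a}}(v)]-[\sigma_{\mathsf P^{s,a}}(\hat V)-\sigma_{\mathsf P^{s,a}}(v)]\big|\le\theta\|\hat V-v\|+3\beta/H.$$

Let $u=\|v-V^*\|\le H$ and $u'=\|\hat V-V^*\|$. Equation (5) now says that $\hat V$ and $\hat\pi$ are optimal for the robust MDP with the true kernel $\mathsf P$ and a modified reward $\tilde r$ satisfying

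$$|\tilde r-r|\le\theta(F+u+u')+3\beta/H.\tag{10}$$

**Progress in one round.** Comparing the two Bellman equations and using (9) and (10),

$$\operatorname{gap}(s,\hat\pi(s))\le2u'+\|\tilde r-r\|\le1+3u'.$$

Thus Lemma 1 applies, with $g=1+3u'$, both to $\hat\pi$ and to a deterministic optimal policy $\pi^*$. A robust value is a minimum over admissible kernels. Replacing $r$ by $\tilde r$ therefore changes the robust value of either policy by at most

$$\theta\Lambda H(11+8u+6u')+\theta H(u+u')+3\beta\ \le\ E:=\beta(14+9u+7u').$$

It follows that

$$V^*-E\le\hat V\le V^{\hat\pi}+E\le V^*+E.$$

Hence $u'\le E$ and $\|V^*-V^{\hat\pi}\|\le2E$. Substituting $u'\le E$ into the definition of $E$, and using $\beta\le1/100$, gives

$$E\le0.16\,\varepsilon+u/10.$$

Clipping does not increase the error, so the next round starts with error at most $E$. In round $J$ we obtain $E\le0.18\,\varepsilon+10^{-J}H\le\varepsilon/2$. ∎

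### B.3 Proof of Theorem 3

Use the ladder environment. For a policy $\pi$, let $f(s)$ be its probability of taking a bad action at $s$, with $f=0$ on the end layers. Let $c_1=10^{-15}$.

**Lemma 8.** *If $\varepsilon\le1/8$ and $k\le c_1H^2L^2/\varepsilon^2$, then every $\varepsilon$-optimal policy has $\nu f<1/10$.*

*Proof.* Let $V_{\mathsf Q}^\pi$ be the ordinary value of $\pi$ under $\mathsf Q$, and put $D=U-V_{\mathsf Q}^\pi$. The kernel $\mathsf Q$ is admissible and has optimal value $U$, so $0\le D\le\varepsilon\le\Delta$. Moreover,

$$D(s)=Gf(s)+\gamma\sum_a\pi(a|s)\,\mathsf Q^{s,a}D.$$

Put $\bar D_\ell=\nu_\ell D$ and $\omega=\max_s|D(s)-\bar D_{\ell(s)}|$. Let $\bar{\mathsf Q}$ be the chain on layers induced by $\mathsf Q$ under good actions. On each end layer, $D$ is constant and $\bar D_\ell=\gamma(\bar{\mathsf Q}\bar D)_\ell$.

In an interior row, all but mass $q$ is spread uniformly within layers. Relative to the good action, a bad action moves mass $qd/(2k)$ from layer $\ell+1$ to layer $\ell-1$. So for $s$ in an interior layer $\ell$,

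$$D(s)=\gamma(\bar{\mathsf Q}\bar D)_\ell+Gf(s)\Big[1-\frac{\bar D_{\ell+1}-\bar D_{\ell-1}}{2\Delta}\Big]+e(s),\qquad|e(s)|\le q\omega.$$

The bracket lies in $[1/2,3/2]$. Hence $\omega\le3G/2+2q\omega$, which gives $\omega\le2G$. Averaging over the layer,

$$\bar D_\ell\ge\gamma(\bar{\mathsf Q}\bar D)_\ell+G\big(\tfrac12\nu_\ell f-2q\big).\tag{11}$$

The weights $(4,1/L,\dots,1/L,1)$ are invariant for $\bar{\mathsf Q}$. Indeed, each interior layer has inflow and outflow $(R+q)/L$, the top layer has inflow and outflow $R+q/(2L)$, and balance at layer $0$ follows. Let $\mu$ be these weights divided by $6$.

Average (11) and the two end-layer equations against $\mu$. If $\nu f\ge1/10$, then $q\le1/100$ gives

$$\varepsilon\ge\mu\bar D\ge\frac{HG}6\Big(\frac1{20}-\frac1{50}\Big)=\frac{HG}{200}.$$

By (7) and the assumed bound on $k$, the right side exceeds $\varepsilon$, a contradiction. ∎

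Now draw the target at random. The good actions and all token positions are independent and uniform. Given these, the direction vectors of the rows are independent and uniform subject to their prescribed sums.

**Lemma 9.** *If a learner makes at most $LWAkm/6400$ queries, its output satisfies $\Pr(\nu f<1/10)<3/4$.*

*Proof.* We strengthen the oracle as follows.

- A ratio query at site $(j,i)$ of either adjacent layer reveals whether $I_j=i$. If so, it also reveals $X_j$.
- A sample reveals whether it came from a token. If so, it also reveals that token's index, position and direction.

In either case, a token whose direction is revealed is called *found*. The original answers can be simulated from these answers.

Fix an interior state $s$, and let $T=Akm/320$. Stop the learner if it tries to make more than $T$ queries at $s$. Let $\mathcal E$ be the event that it finishes without being stopped, and on $\mathcal E$ draw $\hat a$ from its output policy at $s$. Let $N_a$ count the tokens found in row $(s,a)$. Write $\Pr_a$ for the law given $a^*(s)=a$, and $\Pr_0$ for the law in which all actions at $s$ are bad.

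*Few tokens are found.* A sample finds a token with probability at most $q/2\le2/m$. The position of an unfound token is uniform over those not yet excluded. While fewer than $m/2$ of its positions have been excluded, a ratio query therefore finds it with probability at most $2/m$. Every other discovery follows at least $m/2$ unsuccessful queries for the same token, so there are at most $2T/m$ such discoveries. Hence

$$\mathbb E_0\sum_aN_a\le4T/m.\tag{12}$$

*Few tokens give little evidence.* By exchangeability, the directions in row $(s,a)$ can be assigned in order of discovery, by drawing without replacement from an urn of $k$ signs. The urn contains $k/2$ plus signs under $\Pr_a$ and $k/2-d$ under $\Pr_0$. All other randomness has the same law in both cases.

During the first $k/4$ draws, the conditional probability of a plus under $\Pr_a$ lies in $[1/3,2/3]$. It differs from that under $\Pr_0$ by at most $4d/(3k)$. Bounding KL divergence by $\chi^2$ divergence, each draw contributes at most $8d^2/k^2$ to $\mathrm{KL}(\Pr_0\|\Pr_a)$. By Pinsker's inequality, the two laws of the first $k/4$ draws are within total variation $d/\sqrt k=1/32$.

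The event $\{N_a>k/4\}\cup(\mathcal E\cap\{\hat a=a\})$ depends on the urn only through these draws. Averaging over $a$, and applying Markov's inequality with (12), gives

$$\Pr(\mathcal E,\ \hat a=a^*(s))\le\frac1A+\frac{16T}{Akm}+\frac1{32}<0.6.$$

In the unstopped run, at most a $1/20$ fraction of the $LW$ interior states receive more than $T$ queries. Thus $\mathbb E[1-\nu f]\le0.65$. By Markov's inequality, $\Pr(\nu f<1/10)\le0.65/0.9<3/4$. ∎

*Proof of Theorem 3.* Since $LW\ge S/6$, the two lemmas give a lower bound of $SAkm/38400$. It remains to choose parameters with $km\gtrsim n^\star$.

Put $X=H^2/\varepsilon^2$. Take $S_0=3072$, and take $\varepsilon_0\le1/8$ small enough that $c_1X\ge1024$. Define

$$m=\lfloor\min\{\kappa/3,\ H_R,\ S/3072\}\rfloor\ge1,\qquad L_1=\Big(\frac S{mX}\Big)^{1/3},\qquad L_2=\Big(\frac{H_R}m\Big)^{1/2}\ge1,$$

$$L=\max\{1,\lfloor\min(L_1,L_2)\rfloor\},\qquad k_0=\min\Big\{c_1XL^2,\ \frac S{3Lm}\Big\}.$$

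We have $k_0\ge1024$. For $L=1$ this follows from the choice of $m$, and for $L>1$ it follows from $S/(Lm)\ge XL^2$. Let $k$ be the largest number of the form $(32d)^2$ not exceeding $k_0$, so that $k\ge k_0/4$. Then (6) and the hypotheses of Lemma 8 hold.

Since $\frac12\min(L_1,L_2)\le L\le\max(1,L_1)$,

$$km\gtrsim\min\{mXL^2,\ S/L\}\gtrsim\min\{S,\ (mXS^2)^{1/3},\ XH_R\}.$$

Finally, $m\gtrsim\min\{\kappa,H_R,S\}$. Replacing $m$ by $\kappa$ in the middle term gives the middle term of (4). Replacing it by $H_R$ gives at least $\min\{S,XH_R\}$, and replacing it by $S$ gives at least $S$. Hence $km\gtrsim n^\star$. ∎

### B.4 Proof of Theorem 5

Use the corridor environment with

$$M=\Big\lfloor\min\Big\{\frac{S-2}{2t},\ \frac{H^2h}{(100\varepsilon)^2}\Big\}\Big\rfloor.$$

For suitable $C$ and $\varepsilon_0$ we have $M\ge8000h$, and $h$ exceeds any absolute constant needed below. It suffices to prove $n+K\ge M/10^4$.

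**Value at the hub.** Fix a policy. Let $p$ be its probability, under $\mathsf P'$, of entering an open corridor from $x$. Then

$$p=\frac{\|y\|_1}{2M}+\pi(1|x)\,\frac{\langle\xi,y\rangle}{4M}.\tag{13}$$

Let $V'$ be its ordinary value under $\mathsf P'$ with discount $\gamma'=\gamma(1-R)=1-1/h$, and put $\rho=V'(x)/h$.

Let $\tau$ be the time to reach $\{x,z\}$ from position $1$ of a corridor. For a closed ($j=0$) or open ($j=1$) corridor, define

$$\beta_j=\mathbb E[\gamma'^{\,\tau};\text{ exit at }z],\qquad\lambda_j=\mathbb E\sum_{0\le i<\tau}\gamma'^{\,i}.$$

The gambler's ruin formula and optional stopping give

$$\beta_0\le3^{-t}\le\frac1{100h},\qquad\lambda_0\le2,\qquad\beta_1\ge\frac23-\frac{2t}h,\qquad\lambda_1\le2t.$$

Let $\beta=(1-p)\beta_0+p\beta_1$, and define $\lambda$ likewise. The discounted probability of returning to $x$ from the corridor entered is $1-\beta-\lambda/h$. Thus

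$$\rho=\gamma'\Big[\Big(1-\beta-\frac\lambda h\Big)\rho+\beta+\frac\lambda{2h}\Big],\qquad\text{that is,}\qquad\rho=\frac{h\beta+\lambda/2}{1/\gamma'+h\beta+\lambda}.$$

For $p\le1/(10h)$ and large $h$, we have $h\beta\le0.11$ and $\beta_1-\beta_0\ge1/2$, and the denominator is at most $4$. Hence $\rho\le1/2$, and

$$\frac{d\rho}{dp}=\frac{h(\beta_1-\beta_0)(1-\rho)+(\lambda_1-\lambda_0)(\frac12-\rho)}{1/\gamma'+h\beta+\lambda}\ge\frac{h/4-1}4\ge\frac h{20}.\tag{14}$$

At every state, $V'/h$ is a convex combination of $\rho$, $1/2$ and $1$. So $x$ minimizes $V'$ and $z$ maximizes it. By (1), moving mass $R$ from $z$ to $x$ is a worst-case perturbation for $V'$. Substitution shows that $V'+\gamma RH\,V'(x)$ solves the robust Bellman equation of the policy. Since $1+\gamma RH=H/h$,

$$V^\pi(x)=H\rho.\tag{15}$$

**Reduction to testing.** Put $q=1/(20h)$ and $\eta=20/\sqrt{qM}\le1$. Draw $\xi$ and a sign $\vartheta$ uniformly and independently. Independently for each $i$, let

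$$y_i=\begin{cases}0&\text{with probability }1-q,\\ \vartheta\xi_i&\text{with probability }q(1+\eta)/2,\\ -\vartheta\xi_i&\text{with probability }q(1-\eta)/2.\end{cases}$$

By Chebyshev's inequality, with probability at least $0.98$,

$$\|y\|_1\le2qM\qquad\text{and}\qquad\vartheta\langle\xi,y\rangle\ge10\sqrt{qM}.$$

On this event, every policy has $p\le3q/2\le1/(10h)$. Guess $\vartheta=+1$ exactly when the output policy has $\pi(1|x)>1/2$. By (13)–(15), a wrong guess implies a loss at $x$ of at least

$$\frac{Hh}{20}\cdot\frac12\cdot\frac{10\sqrt{qM}}{4M}\ge\frac{H}{72}\sqrt{\frac hM}>\varepsilon.$$

A successful scheme therefore identifies $\vartheta$ with probability at least $0.73$.

**Information bound.** Condition on the shared randomness and reveal $y$ to the learner. This determines every row except $(x,1)$, so the learner can simulate the samples and summaries of those rows. Let $O$ consist of the samples and the summary of row $(x,1)$. That row has $\chi^2$ divergence at most $1/4$ from its source row, so

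$$I(O;\xi)\le n/4+K\log2\le n+K.$$

Fix $\vartheta$, and let $\mu_i=\mathbb E[\xi_i\mid O,\xi_{<i}]$. Given $(O,\xi_{<i})$, the law of $y_i$ has KL divergence at most $q\eta^2\mu_i^2$ from its marginal, by the $\chi^2$ bound. The corresponding divergence for $\xi_i$ is at least $\mu_i^2/2$, by Pinsker's inequality. The coordinates of $y$ are independent, and $y_{<i}$ is obtained from $\xi_{<i}$ by independent noise. Therefore

$$I(O;y)=\sum_iI(O,y_{<i};y_i)\le\sum_iI(O,\xi_{<i};y_i)\le2q\eta^2I(O;\xi)\le\frac{800(n+K)}M.$$

The marginal laws of $O$ and of $y$ do not depend on $\vartheta$. By Pinsker's inequality, both joint laws are within total variation $20\sqrt{(n+K)/M}$ of the same product law. The probability of identifying $\vartheta$ is thus at most $\frac12+20\sqrt{(n+K)/M}$. Comparing with $0.73$ gives $n+K\ge M/10^4$.

Finally, each ratio in row $(x,1)$ takes one of at most two known values. The answers to $K$ locally chosen ratio queries therefore form a $K$-bit summary. The learner can reconstruct the queried positions from these answers, the samples and the shared randomness. This proves the last assertion. ∎
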